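# Asymptotic existence of optimal mixed-level supersaturated designs with any number of level sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal mixed-level supersaturated designs are usually built from smaller designs whose parameters satisfy special equations. We prove an existence theorem that needs no source designs. Fix any finite set of level sizes and $0<\varepsilon<1$, and let $C$ be a large constant depending only on these. Let the run size $n$ be a common multiple of the level sizes, with at least $C$ factors of each size and at most $e^{n/C}$ factors in all. If some level size above two has at least $Cn$ factors, there is an $E(f_{\mathrm{NOD}})$-optimal design whose coincidence numbers differ by at most one. If there are at least $Cn$ factors in all, the Yamada–Matsui bound for $\chi^2$ is attained exactly when the degree of saturation is an integer, apart from one parity case. In that case linearly many factors with more than two levels are also necessary, and $Cn$ of them suffice. In the designs constructed, the squared canonical correlations between any two factors sum to at most $\varepsilon^2$, so no columns are fully aliased.

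## 1. Introduction

A supersaturated design (SSD) has more main-effect degrees of freedom than its runs can estimate. It serves to screen many factors of which few are expected to be active. The two-level theory goes back to Booth and Cox (1962), Lin (1993) and Wu (1993). For mixed levels the usual criteria are $E(f_{\mathrm{NOD}})$ [Fang, Lin and Liu (2003)] and $\chi^2$ [Yamada and Matsui (2002)]. Optimal designs were constructed by Fang et al. (2004), Xu and Wu (2005), Yamada et al. (2006), Liu and Lin (2009) and Liu and Cai (2009), among others. Sun, Lin and Liu (2011) combined equidistant designs with difference matrices to obtain optimal SSDs with two or three level sizes and no fully aliased columns. Their run sizes are products of the source run sizes, and optimality depends on relations among the source parameters. Later work includes Liu and Liu (2011, 2012); see also the review by Georgiou (2014).

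Here the parameters are prescribed in advance, and any fixed set of level sizes is allowed. We show that optimal designs with nearly orthogonal columns exist under explicit arithmetic conditions, when the number of factors lies between a linear and an exponential function of the run size. In the principal cases one level size needs linearly many factors, and each of the others needs only a sufficiently large constant number. The constants are too large for the method to give small designs.

Section 2 fixes notation. Section 3 gives a necessary condition, a construction of symmetrical designs with prescribed distances, and the main result, Theorem 3. Section 4 explains how nonorthogonality is controlled, and Section 5 compares the results with earlier work. Proofs are collected in the Appendix.

## 2. Preliminaries

Fix level sizes $2\le q_1<\dots<q_l$ with least common multiple $L$, and positive integer weights $w_1,\dots,w_l$. The *unit weights* are $w_i=1$ and the *natural weights* are $w_i=q_i$. The run size $n$ is always a multiple of $L$, and $[n]=\{1,\dots,n\}$.

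A $q$-level *column* is a map $f:[n]\to\mathbb Z_q$ that is balanced, meaning that it takes each value equally often. Its level size and weight are $q_f$ and $w_f$. A design $F(n,q_1^{m_1}\cdots q_l^{m_l})$ is a list of columns, $m_i$ of which have $q_i$ levels. Its *type* is $\mathbf m(F)=(m_1,\dots,m_l)$. We put $m=\sum m_i$, and $v=\sum m_i(q_i-1)/(n-1)$ is the *degree of saturation*.

If $n_{ab}$ counts the runs on which $(f,f')=(a,b)$, let
$$f_{\mathrm{NOD}}(f,f')=\sum_{a,b}\Big(n_{ab}-\frac n{q_fq_{f'}}\Big)^2,\qquad \chi^2(f,f')=\frac{q_fq_{f'}}n f_{\mathrm{NOD}}(f,f').$$
Then $E(f_{\mathrm{NOD}})$ is the average of the first quantity over all pairs of columns, and $\chi^2(F)$ is the sum of the second. A design is optimal if it minimizes the criterion among all designs with the same run size and type.

Let $\Pi_f$ be the orthogonal projection onto the contrasts of $f$. Then $\chi^2(f,f')/n=\operatorname{tr}(\Pi_f\Pi_{f'})$, which is the sum of the squared canonical correlations. Call $F$ *$\varepsilon$-orthogonal* if $\chi^2(f,f')\le\varepsilon^2n$ for all pairs of its columns. For $\varepsilon<1$, no two factors then share a contrast. In particular no two columns are fully aliased (equal up to a permutation of levels), and none is a function of another.

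Let $\Delta_f(x,y)$ be $1$ if $f(x)\ne f(y)$ and $0$ otherwise. The *Hamming distance matrix* of $F$ is $\sum_f\Delta_f$, and its *weighted distance matrix* is $\Delta(F)=\sum_fw_f\Delta_f$. Subtracting these distances from $m$ and $\sum w_im_i$ gives the coincidence and weighted coincidence numbers. Put
$$\tau=\tau(\mathbf m)=\sum_iw_im_i(1-1/q_i),\qquad \bar d=\frac{n\tau}{n-1}.$$
Every row of $\Delta(F)$ has sum $n\tau$, so $\bar d$ is the mean weighted distance. We call $F$ *$w$-equidistant* if all weighted distances equal $\bar d$. Write $J$ for the all-ones matrix and $J_0=J-I_n$. Since $\Pi_f=((q_f-1)J-q_f\Delta_f)/n$,
$$\sum_f\frac{w_f}{q_f}\Pi_f=\frac{\tau J-\Delta(F)}n.\tag{1}$$
Summing the squares of the entries in (1) gives the following known facts.

**Lemma 1.**

(a) [Fang et al. (2004).] *If the Hamming distances of $F$ differ by at most one, then $F$ is $E(f_{\mathrm{NOD}})$-optimal.*

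(b) [Li, Liu and Zhang (2004).] *If the natural weighted distances of $F$ differ by at most $\gcd(q_1,\dots,q_l)$, then $F$ is $\chi^2$-optimal.*

(c) [Yamada and Matsui (2002); Li, Liu and Zhang (2004).] *We have*
$$\chi^2(F)\ge n(n-1)v(v-1)/2,\tag{2}$$
*with equality if and only if all natural weighted distances equal $vn$.*

A *difference matrix* $D(N,c,q)$ is an $N\times c$ matrix over $\mathbb Z_q$ in which the difference of any two columns is balanced.

**Lemma 2.** *For each $q\ge2$ there is a constant $C$ such that a $D(N,c,q)$ exists whenever $2q^2\mid N$ and $N\ge Cc$.*

Finally, put $\kappa(2)=2$ and $\kappa(q)=1$ for $q\ge3$, and write $\kappa_i=\kappa(q_i)$. For nonempty $I\subseteq[l]$ let
$$h_I=\gcd\{\kappa_iw_i:i\in I\}.$$
Constants in $O(\cdot)$ depend only on the level sizes, the weights, the integer $g$ of Section 3.2 and any subscripts shown.

## 3. Construction methods

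We begin with an obstruction that shows where $h_I$ comes from. Symmetrical designs are constructed next, and then combined into mixed-level ones.

### 3.1. A necessary condition for equal distances

**Theorem 1.** *Suppose an $F(n,q_1^{m_1}\cdots q_l^{m_l})$ is $w$-equidistant, and let $I\subseteq[l]$ be nonempty. Then either $h_I\mid\bar d$, or*
$$\sum_{i\notin I}m_i(q_i-1)\ge n-3.$$

**Example 1.** An $F(18,2^{37}3^7)$ has $v=3$. With natural weights, $\bar d=54$ is not divisible by $h_{\{1\}}=4$, and the three-level factors have only $14<15$ degrees of freedom. So no such design attains (2), although $v$ is an integer.

### 3.2. Construction of symmetrical designs with prescribed distances

Fix a positive multiple $g$ of $4L$ and put $b=2g^4$. For $n\ge10gb$ write
$$n=bs+r,\qquad g\mid s,\quad b\le r<b+gb.$$
Cut $[n]$ into consecutive intervals $B_1,\dots,B_s$ of length $b$, called *groups*, and a last interval $R$ of length $r$. The groups and $R$ are the *cells* of $[n]$.

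Let $n_0$ be a large constant, to be specified in the Appendix. For $n\ge n_0$ the set $[s]$ has cells of its own. A *district* of $[n]$ is the union of the groups $B_y$ over all $y$ in one cell of $[s]$.

An integer matrix $H$ of order $n\ge10gb$ is *$A$-hierarchical* if it satisfies the following two conditions.

1. $H$ is symmetric, with zero diagonal, constant row sums and entries of absolute value at most $A$.
2. If $n\ge n_0$, there is an $A$-hierarchical $H'$ of order $s$ such that $H(x,x')=H'(y,y')$ whenever $x\in B_y$ and $x'\in B_{y'}$ lie in different districts.

The matrix $J_0$ is $1$-hierarchical. Sums and differences of hierarchical matrices are hierarchical, with the bounds added.

**Lemma 3.** *If $n\ge10gb$, $0\le\rho\le n-1$ and $n\rho$ is even, then some $1$-hierarchical matrix of order $n$ has entries $0,1$ and row sums $\rho$.*

**Theorem 2.** *There is a positive integer $C_0$, and for each $A$ a constant $C(A)$, with the following property. Let $q\ge2$ divide $L$, and suppose $n\ge n_0$, $C_0\mid m$ and $m\ge C(A)n$. Let*
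$$T=\kappa(q)(dJ_0+H),$$
*where $d$ is an integer and $H$ is $A$-hierarchical. If $T$ has row sums $mn(1-1/q)$, then $T$ is the Hamming distance matrix of an $F(n,q^m)$.*

These designs may contain fully aliased columns, which are removed in Section 4. It is important below that $C_0$ does not depend on $A$.

### 3.3. Construction of optimal SSDs with any number of level sizes

Fix a nonempty $I\subseteq[l]$ and put $h=h_I$ and $g=4hL$. If all weighted distances are multiples of $h$, then summing one row, and then all rows, of $\Delta(F)$ shows that
$$n\tau/h\ \text{ is an integer, and is even if $n$ is odd.}\tag{3}$$
The next lemma supplies a bounded number of columns that take care of all residues.

**Lemma 4.** *Let $n\ge n_0$, let $\mathbf m\in\mathbb Z^l$ satisfy (3), and let $a$ be a positive multiple of $h$. There is an $n$-run design $S$ with $O_a(1)$ columns such that $\mathbf m(S)\equiv\mathbf m\pmod a$ and $\Delta(S)/h$ is $O_a(1)$-hierarchical.*

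**Theorem 3.** *There is a constant $C$, depending only on the level sizes and weights, with the following property. Let $0<\varepsilon<1$ and $L\mid n$. Suppose that $\mathbf m$ satisfies (3) and*
$$m_i\ge C\varepsilon^{-4}n\ \ (i\in I),\qquad m_i\ge C\varepsilon^{-4}\ \ (i\notin I),\qquad \log m\le\varepsilon^2n/C.$$
*Then there is an $\varepsilon$-orthogonal $F(n,q_1^{m_1}\cdots q_l^{m_l})$ in which every weighted distance is $h\lfloor\bar d/h\rfloor$ or $h\lceil\bar d/h\rceil$.*

Unit and natural weights give the following consequences.

**Corollary 1.** *Fix the level sizes and $0<\varepsilon<1$. There is a constant $C$ such that the following hold whenever $L\mid n$, all $m_i\ge C$ and $m\le e^{n/C}$.*

(a) *If $m_j\ge Cn$ for some $j$ with $q_j\ge3$, there is an $\varepsilon$-orthogonal design whose coincidence numbers differ by at most one. It is $E(f_{\mathrm{NOD}})$-optimal.*

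(b) *Suppose $m_i\ge Cn$ for all $i$ in a nonempty set $I$ with $\gcd\{\kappa_iq_i:i\in I\}=\gcd(q_1,\dots,q_l)$. Then some $\varepsilon$-orthogonal design satisfies the condition of Lemma 1(b), and is therefore $\chi^2$-optimal.*

(c) *The bound (2) can be attained only if $v$ is an integer. Conversely, let $v$ be an integer and $m\ge Cn$. Then an $\varepsilon$-orthogonal design attains (2), except possibly when $q_1=2$ and $vn\equiv2\pmod4$. In that case such a design exists if $\sum_{i\ge2}m_i\ge Cn$, and no design attains (2) if $\sum_{i\ge2}m_i(q_i-1)<n-3$.*

Parts (a) and (b) put no congruence condition on the $m_i$. Part (b) applies, for instance, whenever two coprime level sizes have at least $Cn$ factors each.

The range of $m$ is best possible up to the value of $C$: an SSD has $m>(n-1)/(q_l-1)$, and a design without fully aliased columns has $m\le lq_l^n$. Some lower bound on each $m_i$ is also needed in (c), since the natural weighted distances of an $F(n,2^{m_1}3^1)$ have both parities.

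**Example 2.** Take level sizes $2,3,5,7$, and fix any sufficiently large integers $m_2,m_3,m_4$ and $v$. For every sufficiently large multiple $n$ of $420$, put $m_1=v(n-1)-2m_2-4m_3-6m_4$. Then some $F(n,2^{m_1}3^{m_2}5^{m_3}7^{m_4})$ without fully aliased columns attains (2). For large $n\equiv210\pmod{420}$ the same is true if and only if $v$ is even.

## 4. Nonorthogonality of the constructed designs

The bound on $\chi^2(f,f')$ in Theorem 3 comes from a general transformation. It assumes nothing about aliasing in the designs to which it is applied.

**Theorem 4.** *For each $C_1$ there are $C_2,C_3$ with the following property. Let $0<\varepsilon<1$, and let $p$ be a prime with $C_2/\varepsilon\le p\le2C_2/\varepsilon$. For $j=1,\dots,k$, let $E_j$ be a nonempty $w$-equidistant $n$-run design with at most $C_1n$ columns, and let $F_j$ be a possibly empty sublist of $E_j$. Put*
$$\mathbf m=\sum_j\big(p^2\mathbf m(E_j)-\mathbf m(F_j)\big).$$
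*If $\log m\le\varepsilon^2n/C_3$, there is an $\varepsilon$-orthogonal design of type $\mathbf m$ with weighted distance matrix*
$$\sum_j\big(p^2\Delta(E_j)-\Delta(F_j^*)\big),$$
*where each $F_j^*$ is obtained from $F_j$ by permuting runs.*

For example, take a design that attains (2) with bounded $v$. For large $n$, it can be replaced by an $\varepsilon$-orthogonal design that attains (2) with $O(\varepsilon^{-2})$ times as many factors of each level size.

## 5. Discussion and concluding remarks

The relation of these results and methods to earlier work is as follows.

(a) The closest results are Theorems 3 and 5 of Sun, Lin and Liu (2011), which extend those of Yamada et al. (2006) and Liu and Lin (2009). They allow two or three level sizes, require source designs with matching parameters, and bound nonorthogonality in terms of those designs. Within its range, Corollary 1 removes these three restrictions. Our proof of Theorem 2 uses their device of placing a design with repeated rows beside a Kronecker sum with a difference matrix. The additional steps handle the leftover runs and correct the distances exactly.

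(b) Fang, Lin and Liu (2003), Fang et al. (2004) and Liu and Liu (2011, 2012) also start from given arrays or combinatorial designs. Xu and Wu (2005) obtain much smaller correlations than ours in explicit families with prime-power run sizes. Replacing the levels of a column by the rows of a small design, as we do in proving Theorem 3, is the classical replacement method; compare Liu and Cai (2009).

(c) A symmetrical equidistant design is a resolvable block design. Existence theorems such as that of Keevash (2018) fix the block size, whereas our block size $n/q$ grows with $n$. The method of Kuperberg, Lovett and Peled (2017) permits large blocks, but its threshold is polynomial in the number of constraints, which is of order $n^2$ here. Solving the problem first with signed multiplicities follows Graver and Jurkat (1973) and Wilson (1973). Reserving columns for later correction is a form of the absorption method.

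(d) The cyclotomic construction behind Lemma 2 is that of generalized conference matrices and goes back to Paley (1933); see Colbourn and Kreher (1996) for related difference matrices. Young (2026) also fills the diagonal of a Paley matrix and appends blocks of adjustable width, in order to construct partial Hadamard matrices. Theorem 1 is a modular rank argument of Fisher type. The role of Lemma 4 resembles that of divisible codes in the theory of vector space partitions [Kurz (2021)].

Our constants are very large, so the tables of Sun, Lin and Liu (2011) are not superseded. Also, when $h$ exceeds $\gcd(w_1,\dots,w_l)$ and does not divide $\bar d$, the design of Theorem 3 is not claimed to be optimal. This leaves open, for example, the minimum of $\chi^2$ for level sizes $2$ and $4$ with nonintegral $v$.

## Appendix: Proofs

Let $\delta_x$ be the unit vector of run $x$. A *cycle* is a matrix
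$$(\delta_x-\delta_{x'})(\delta_y-\delta_{y'})^\top+(\delta_y-\delta_{y'})(\delta_x-\delta_{x'})^\top\tag{4}$$
with $x,x',y,y'$ distinct. The negative of a cycle is a cycle. Two operations will be used repeatedly.

*Clearing.* Let $Z$ be a symmetric integer matrix with zero diagonal and zero row sums. Row $x$ is a sum of differences $\delta_y-\delta_{y'}$ with $y,y'$ in its support. Subtracting the corresponding cycles, each with any fourth run $x'$, clears that row. Using uncleared runs only, we may continue until three runs remain, and then the matrix is zero. Thus on a set of bounded size $Z$ is a sum of $O(\max|Z|)$ cycles.

*Switching.* Let $f$ be a $q$-level column with $f(x)=f(y)=0$, $f(x')=1$ and $f(y')=-1$. Obtain $f^{10}$ by exchanging its values at $x,x'$, obtain $f^{01}$ by exchanging those at $y,y'$, and obtain $f^{11}$ by doing both. Replace $f,f^{11}$ by $f^{10},f^{01}$. Only pairs in $\{x,x'\}\times\{y,y'\}$ change their Hamming distance, and checking these four shows that the change is $\kappa(q)$ times (4). The multiset of levels in each row is preserved.

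We choose $n_0$ so that $n\ge n_0$ implies $s\ge10gb$, $bs\ge r^2$, and the existence of a prime $P\equiv1\pmod L$ with $k\le P<2k$, where $k$ is the number of districts. The last requirement is met by the prime number theorem for arithmetic progressions. Note that $k\le s/b$ and $n=O(k)$. Each district consists of an even number of groups, between $b$ and $2gb$.

**Proof of Lemma 2.** Let $P\equiv1\pmod q$ be prime, and let $\operatorname{ind}$ be a discrete logarithm on $\mathrm{GF}(P)$. For $y\ne t$ put $\xi_t(y)=\operatorname{ind}(y-t)\bmod q$, and put $\xi_\infty(y)=0$. For $y\neq y'$, the ratio $(y-t)/(y'-t)$ takes every value other than $0,1$ once as $t$ runs over $\mathrm{GF}(P)\setminus\{y,y'\}$. Hence
$$\xi_t(y)-\xi_t(y')\ \text{ is balanced over }\ t\in(\mathrm{GF}(P)\cup\{\infty\})\setminus\{y,y'\}.\tag{5}$$
Index rows by $(t,a)$ with $a\in\mathbb Z_q$, and columns by $y$. The entries $\xi_t(y)$ for $y\ne t$ and $a$ for $y=t$ form a $D(q(P+1),P,q)$.

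We use Vinogradov's theorem in the following form: for fixed $q$, every large $M\equiv3\pmod{2q}$ is a sum of three primes, each congruent to $1$ modulo $2q$ and at least $M/4$. This is a complexity-one case of Green and Tao (2010), Corollary 1.7.

If $2q^2\mid N$, then $N/q-3q$ is a sum of $q$ integers that are congruent to $3$ modulo $2q$ and differ by at most $2q$. So for $N\ge Cc$ we have $N=\sum_{i=1}^{3q}q(P_i+1)$ with primes $P_i\ge c$ congruent to $1$ modulo $q$. Keep $c$ columns of each corresponding matrix and stack them. ∎

**Proof of Theorem 1.** The distance $\bar d$ is a positive integer. If $h_I\nmid\bar d$, choose a prime $p$ such that $p^k$ exactly divides $\bar d$ and $p^{k+1}\mid h_I$. Each $w_i$ with $i\in I$ is divisible by $p^{k+1}$, except that $w_1$ may be divisible only by $p^k$ when $p=q_1=2$. Modulo $2$, the Hamming distance matrix of two-level columns is $\sigma\mathbf 1^\top+\mathbf 1\sigma^\top$, where $\sigma$ is their sum.

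Let $\Delta'$ be the weighted distance matrix of the columns whose level sizes are indexed outside $I$. It follows that $\Delta'/p^k$ is an integer matrix, congruent modulo $p$ to $uJ_0+\sigma\mathbf 1^\top+\mathbf 1\sigma^\top$ for some $u\not\equiv0$ and some vector $\sigma$, possibly zero. This differs from $-uI_n$ by a matrix of rank at most two. So $\Delta'$ has real rank at least $n-2$. By (1), that rank is at most $1+\sum_{i\notin I}m_i(q_i-1)$. ∎

**Proof of Lemma 3.** View the matrix as a graph. By complementation we may assume $\rho\le n/2$. We use induction on $n$, with the added assertion that no edge lies inside a cell when $\rho$ is even.

For $n<n_0$ take the circulant graph with differences $\pm(2gb+j)$ for $0\le j<\lfloor\rho/2\rfloor$, together with $n/2$ if $\rho$ is odd.

For $n\ge n_0$ write $\rho=b\rho'+\rho_0$. If $\rho<r$, take $\rho'=0$. Otherwise take $\rho'$ even with $r\le\rho_0<r+2b$. In both cases $\rho'\le s/2$. Take the graph of degree $\rho'$ on $[s]$ given by induction, and join $B_y$ completely to $B_{y'}$ for each of its edges $yy'$. All these edges run between districts.

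Next add $\rho_0$ edge-disjoint perfect matchings of $[n]\setminus R$ whose edges join different groups of the same district. At least $b(b-1)\ge\rho_0$ are available: take a one-factorization of the complete graph on the groups of each district, and split each complete bipartite graph into $b$ matchings.

For each $x\in R$ choose $\lfloor\rho/2\rfloor$ edges from one matching, with no edge chosen twice. If $\rho\ge r$, different $x$ can use different matchings. Otherwise one matching suffices, since $r^2\le bs$. Delete the chosen edges and join their ends to $x$. If $\rho$ is odd, then $r$ is even, and we add a perfect matching on $R$. The graph is now $\rho$-regular, and the edges between districts have not changed. ∎

**Proof of Theorem 2.** It suffices to treat one $q$ and then take a common multiple of the constants $C_0$. Put $Q=\kappa(q)q$. For an $F(n,q^m)$ let
$$W(F)=q\sum_f\Delta_f-(q-1)mJ_0.$$
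This matrix is additive under juxtaposition and has row sums $(q-1)m$. An off-diagonal entry vanishes exactly when the two runs agree in $m/q$ columns. A switch adds $Q$ times a cycle.

Put $\nu=(q^{4gb^2})!$. A district together with $R$ has at most $4gb^2$ runs. So any nonempty set of columns on such a set of runs, or on a subset, can be repeated equally often to form a list of length $\nu$. We call this its *$\nu$-list*.

A column on a union of cells is *neutral* if it is balanced on each cell. A design is *row-balanced* if each row contains all levels equally often. It is *blocked* if it consists of $\nu$ row-balanced blocks of equal size. A symmetric integer matrix with zero diagonal and constant row sums is *flat* if it vanishes between cells and its off-diagonal entries in any one cell differ by at most one.

The constant $C_0$ will be a multiple of $2q^2\nu^2$, fixed in Step 2 independently of $A$.

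**Claim.** *For every $A$ there are $\Omega$ and $K_0$ with the following property. Let $n\ge10gb$, and let $m$ and $K\ge K_0$ be multiples of $C_0$. Let $H$ be $A$-hierarchical, and let $G$ be flat with row sum $\gamma$, where $|Q\gamma|\le2\Omega$. If*
$$W=KJ_0+Q(H+G)$$
*has row sums $(q-1)m$, then $W=W(F)$ for some blocked $F(n,q^m)$.*

To deduce the theorem, write $Qd-(q-1)m=K+Qj$ with $C_0\mid K$ and $0\le j<C_0$. Then
$$qT-(q-1)mJ_0=KJ_0+Q(H+jJ_0).$$
This has row sums $(q-1)m$, so $K\ge(q-1)m/n-Q(A+C_0)$. For large $C(A)$ the Claim applies, with $G=0$ and $A+C_0$ in place of $A$.

We prove the Claim by induction on $n$. The number $\Omega\ge qC_0$ is a multiple of $C_0$ chosen in Step 4, and $K_0$ is chosen last. For large $K_0$ the row sums give
$$Kn/2\le(q-1)m\le2Kn.\tag{6}$$

*The case $n<n_0$.* Adding constants divides the columns into orbits of size $q$. Form a block from $m/(2q\nu)$ doubled orbits, using all orbits as evenly as possible, and let $F_0$ consist of $\nu$ such blocks. Its Hamming distances are even, so $Z=(W-W(F_0))/Q$ is integral.

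The matrix $Z$ has zero row sums and differs from a multiple of $J_0$ by $O_{A,\Omega}(1)$ in each entry. It is therefore bounded, and is a sum of $O_{A,\Omega}(1)$ cycles. For large $K_0$ the first block contains enough copies of every column to carry out the corresponding switches on disjoint pairs.

Now let $n\ge n_0$. We need *fillers*, both on $[n]$ and on $[n]\setminus R$. For each cell $c$ let $\phi_{c,1},\dots,\phi_{c,\nu}$ be the $\nu$-list of all columns on $c$. For each $i$ and each row $(\eta_c)$ of a difference matrix, take the column equal to $\phi_{c,i}+\eta_c$ on every cell $c$. This design is row-balanced. Its matrix $W$ vanishes between cells and is constant off the diagonal within each cell. By Lemma 2, its number of columns can be any multiple of $2q^2\nu$ that exceeds a fixed multiple of $s$.

*Step 1: the design on the groups.* Let $H'$ be the matrix of order $s$ attached to $H$, with row sum $\rho'$. Choose a multiple $m'$ of $C_0$ so that the integer $\gamma'$ defined by
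$$(q-1)m'=K(s-1)+Q(\rho'+\gamma')$$
satisfies $|Q\gamma'+\Omega|\le qC_0$. The cells of $[s]$ have even sizes, so one-factorizations give a flat $G'$ with row sum $\gamma'$. By induction there is a blocked $F'$ on $[s]$ with $W(F')=KJ_0+Q(H'+G')$.

Copy row $y$ of $F'$ to every run of $B_y$, and extend each column of block $i$ to $R$ by $\phi_{R,i}$. For each $a=1,\dots,q-1$, append to block $i$ a filler on $[n]\setminus R$ with $m'/\nu$ columns, all extended to $R$ by $\phi_{R,i}+a$.

The result is blocked and has $qm'\le4Ks$ columns. Its matrix equals $W(F')(y,y')$ between distinct groups $B_y,B_{y'}$. It vanishes between $R$ and the groups, by row balance, and is constant within each cell.

*Step 2: joining $R$ to the groups.* Let $P$ be the prime given by the choice of $n_0$. Label the districts $Y_t$ by distinct elements of $\mathrm{GF}(P)$, and put $Y_t=\varnothing$ for the other $t\in\mathrm{GF}(P)\cup\{\infty\}$. Suppose $Y_t$ contains $k_t>0$ groups. We use three kinds of $\nu$-list on $Y_t\cup R$.

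1. The list of all columns. Its matrix $W$ has a constant positive off-diagonal entry $\omega_t$.
2. For a group $B\subset Y_t$, the list of columns that are balanced on every other group and whose level counts on $B$ and $R$ are, up to a common permutation of levels,
$$(2b,0,b,\dots,b)/q\quad\text{and}\quad(r-b,r+b,r,\dots,r)/q.$$
One such column contributes $2b^2/q$ to the sum of $W$ over $B\times R$. By symmetry the list has entries $\omega=2\nu b/(qr)$ there, and $0$ between all other pairs of cells.
3. The list of neutral columns. Its matrix vanishes between cells.

All these lists are row-balanced and invariant under permutations within cells. Define $\alpha_t,\beta_t$ by
$$\nu^2\alpha_t\omega_t=\frac{\Omega}{k_t-1},\qquad \nu^2\beta_t\omega=K-\frac{\Omega}{k_t-1}.$$
Only finitely many pairs $(k_t,r)$ occur. We fix $C_0$ divisible by all the corresponding integers $(k_t-1)\nu^2\omega_t\omega$. Then $\alpha_t$ and $\beta_t$ are positive integers for large $K_0$.

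Put $N=\max_t(\alpha_t+k_t\beta_t)$. Let $\Psi_t$ consist of $\alpha_t$ lists of the first kind, $\beta_t$ of the second kind for each group of $Y_t$, and enough of the third kind to make $N$ lists. If $Y_t=\varnothing$, use $N$ copies of the $\nu$-list of all columns on $R$.

For each district $Y_y$ let $\zeta_{y,1},\dots,\zeta_{y,\nu}$ be its neutral $\nu$-list. For every triple $(t,i,\psi)$ with $i\in[\nu]$ and $\psi\in\Psi_t$, form the column
$$\psi\ \text{ on }Y_t\cup R,\qquad \zeta_{y,i}+\xi_t(y)\ \text{ on each district }Y_y,\ y\ne t.$$
This family is row-balanced.

Between districts $Y_y$ and $Y_{y'}$ its matrix vanishes. Indeed, for each $i$, the columns with $t\notin\{y,y'\}$ contribute zero by (5), and the others contribute zero because $\Psi_t$ is row-balanced. Between distinct cells of $Y_y\cup R$, the columns with $t\ne y$ contribute zero, by neutrality and row balance. Those with $t=y$ contribute $\nu W(\Psi_y)$.

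Append one copy of the family to each block. Together the copies contribute $K$ between $R$ and the groups, $\Omega/(k_t-1)$ between groups of $Y_t$, and a constant within each cell. Since $P+1\le2s/b$, $k_t\le2gb$ and $\nu^3\beta_t\le qgK$, their total number of columns is
$$(P+1)\nu^3N\le4qg^2Ks+O(\Omega s)\le g^3Ks+O(\Omega s).$$

*Step 3: completing the blocks.* For large $K_0$, at most $2g^3Ks$ columns have been used. By (6), $m\ge Kbs/(2q)\ge4g^3Ks$. Both $m/\nu$ and the present block size are multiples of $2q^2\nu$. We can therefore append a filler on $[n]$ to each block and obtain a blocked design $F_0$ with exactly $m$ columns.

*Step 4: correction.* Put $Z=(W-W(F_0))/Q$, which has zero row sums. For $q\ge3$ it is integral because $q\mid m$. For $q=2$, the entries of $W(F_0)$ between $R$ and the groups equal $K$, and $4$ divides $K$ and $m$. These Hamming distances are thus even. So all rows of $F_0$ have sums of the same parity, all Hamming distances are even, and $Z$ is again integral.

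The matrix $Z$ vanishes between districts and equals $H$ between $R$ and the groups. Between groups $B_y,B_{y'}$ of $Y_t$,
$$W(F_0)-K=Q(H'+G')(y,y')+\frac{\Omega}{k_t-1}=O_A(1),$$
since $G'(y,y')$ is within one of $\gamma'/(k_t-1)$ and $|Q\gamma'+\Omega|\le qC_0$. Within a cell the off-diagonal entries of $Z$ differ by at most $2A+1$. The zero row sums then make them $O_A(1)$ in a group and $O_A(n)$ in $R$. None of these bounds depends on $\Omega$ or $K$.

Clear the rows of each district, always taking the fourth run in $R$. This uses $O_A(1)$ cycles inside each $Y_t\cup R$. What remains is a sum of $O_A(n)$ cycles inside $R$, which we distribute evenly among the districts. Each district is now assigned $O_A(1)$ cycles.

Choose $\Omega$ so large that every $\alpha_t$ exceeds this bound. For each cycle assigned to $Y_t$, take the two columns needed for its switch from a separate list of the first kind in $\Psi_t$. Use their extensions with $i=1$ in the first block, which agree outside $Y_t\cup R$. These disjoint switches add $QZ$ and keep the design blocked. This proves the Claim. ∎

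**Proof of Lemma 4.** Take disjoint sets $V_1,V_2$ of sizes $g$ and $r_0$, where $g\le r_0<2g$ and $r_0\equiv n\pmod g$. We first work with integer combinations of columns on $V_1\cup V_2$ that are balanced on both sets. In the weighted distance matrix of a combination of type $\mathbf m$, every row has sum $g\tau$ over $V_1$ and $r_0\tau$ over $V_2$. Since $L\tau$ is an integer, $4h\mid g\tau$. By (3), $r_0\tau/h$ is an integer, and it is even if $r_0$ is odd.

Let $h_0=h_{[l]}$, a divisor of $h$. Some combination $S_0$ of type $\mathbf m$ has all weighted distances divisible by $h_0$. This is automatic unless $q_1=2$ and $h_0\nmid w_1$. In that case $h_0\mid r_0\tau$ gives $h_0\mid w_1m_1r_0/2$. As $h_0\mid2w_1$, the integer $m_1r_0/2$ must be even. If $m_1$ is even, use one two-level column with coefficient $m_1$. Otherwise $4\mid r_0$, and there are two-level columns $f,f'$ that are orthogonal on both sets. Use $f$ with coefficient $m_1-2$, and use $f'$ and the sum of $f$ and $f'$ modulo $2$ once each. In either case the two-level Hamming distances are even.

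There is a symmetric integer matrix $U$ with zero diagonal whose rows have sums $g\tau/h$ over $V_1$ and $r_0\tau/h$ over $V_2$. For a diagonal block, take a multiple of a perfect matching if its order is even, and of a Hamiltonian cycle otherwise. The off-diagonal block exists because its prescribed row and column sums have the same total.

Each block of the integer matrix $(hU-\Delta(S_0))/h_0$ has zero row and column sums. This matrix is therefore a sum of cycles (4) in which $x,x'$ lie in the same $V_j$, and likewise $y,y'$. For the diagonal blocks this follows by clearing. For the off-diagonal block, fix $x'\in V_1$ and $y'\in V_2$ and eliminate the entries outside their row and column.

For such a cycle and any level size $q_i$, we can choose $f$ balanced on both sets so that the combination $f^{10}+f^{01}-f-f^{11}$ has type zero and weighted distance matrix $\kappa_iw_i$ times the cycle. By Bézout's identity, some combination of type $\mathbf m$ has matrix $hU$. Reduce its coefficients modulo $a$ to $\{0,\dots,a-1\}$. This gives a design $S_1$ with $O_a(1)$ columns, type congruent to $\mathbf m$, and weighted distances divisible by $h$.

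It remains to transfer $S_1$ to $[n]$. For multiples $N\ge10gb$ of $g$, define balanced maps $\theta_N:[N]\to V_1$ recursively. If $N<n_0$, take any balanced map. If $N=bs'+r'\ge n_0$, let $\theta_N$ equal $\theta_{s'}(y)$ on the $y$th group and be balanced on the last cell.

Now let $\theta:[n]\to V_1\cup V_2$ equal $\theta_s(y)$ on $B_y$, map $r_0$ runs of $R$ bijectively to $V_2$, and map the other runs of $R$ evenly to $V_1$. Composing the columns of $S_1$ with $\theta$ gives $S$. Composing them with the maps $\theta_N$ gives the matrices with constant row sums that show $\Delta(S)/h$ to be $O_a(1)$-hierarchical. ∎

**Proof of Theorem 3.** We use Theorem 4, which is proved independently below. The hypotheses force $n\ge n_0$ when $C$ is large. Put $\ell_i=n$ for $i\in I$ and $\ell_i=1$ otherwise.

*Basic designs.* For each $i$, take all $q_i$-level columns on $L$ runs, repeated equally often. Choose the repetitions so that these $l$ designs have the same constant weighted distance, a multiple of $h$, and so that their numbers of columns $a_i$ are multiples of $4C_0$.

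Theorem 2 with $H=0$ gives an equidistant $F(n,L^M)$, where $M$ is a fixed multiple of $n-1$. In each of its columns, replace the levels by the rows of one of the $L$-run designs. We obtain $w$-equidistant designs, with distance divisible by $h$, of every type $(a_1t_1,\dots,a_lt_l)$ with $t_i\ge0$ and $\sum t_i=M$. Call them *basic*. Their types generate the lattice
$$\Lambda=\Big\{(a_1t_1,\dots,a_lt_l):t_i\in\mathbb Z,\ M\mid\textstyle\sum t_i\Big\}.$$
Every nonnegative member of $\Lambda$ is a sum of basic types, and $h(n-1)\mid n\tau$ on $\Lambda$.

*A design in the right coset.* Let $\rho$ be the least nonnegative residue of $n\tau(\mathbf m)/h$ modulo $n-1$. By (3), $n\rho$ is even, so Lemma 3 gives a matrix $\Gamma$ with row sums $\rho$. We construct designs $F^+$ and $F^-$ with
$$\mathbf m(F^\pm)\equiv\pm\mathbf m\pmod\Lambda,\qquad m_i(F^\pm)=O(\ell_i),\qquad \Delta(F^\pm)=h(d^\pm J_0\pm\Gamma),\tag{7}$$
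where $d^\pm$ are integers. We describe $F^+$. For $F^-$, replace $\mathbf m,\Gamma$ by $-\mathbf m,-\Gamma$.

Take $S$ from Lemma 4 with $a=h\prod a_i$. Given any constant $C'$, we can choose $\mathbf m'\equiv\mathbf m-\mathbf m(S)\pmod\Lambda$ with $m_i'=0$ for $i\notin I$ and $C'n\le m_i'=O_{C'}(n)$ for $i\in I$. Each $m_i'$ is a multiple of $a_i$, and
$$n\tau(\mathbf m(S)+\mathbf m')=h\big(d^+(n-1)+\rho\big)$$
for some integer $d^+$.

For $i\in I$ the integer $m_i'n(1-1/q_i)/\kappa_i$ is even. By Lemma 3 it is the row sum of a matrix $d_iJ_0+\Gamma_i$, with $d_i$ an integer and $\Gamma_i$ $1$-hierarchical. Put
$$Z=d^+J_0+\Gamma-\frac{\Delta(S)}h-\sum_{i\in I}\frac{\kappa_iw_i}h(d_iJ_0+\Gamma_i).$$
This is an integer multiple of $J_0$ plus an $O(1)$-hierarchical matrix. Its row sums vanish, so the multiple is bounded. Thus $Z$ is $O(1)$-hierarchical, with a bound independent of $C'$.

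Fix integers $c_i$ with $\sum_{i\in I}c_i\kappa_iw_i=h$. For a large enough constant $C'$, Theorem 2 realizes each $\kappa_i(d_iJ_0+\Gamma_i+c_iZ)$ as the Hamming distance matrix of an $F(n,q_i^{m_i'})$. Juxtaposing these designs with $S$ gives (7).

*Reaching the exact type.* The juxtaposition $E$ of $F^+$ and $F^-$ is $w$-equidistant, and its type lies in $\Lambda$. It and the basic designs have $O(n)$ columns. This fixes $C_1$ in Theorem 4, and we choose $p=O(1/\varepsilon)$ as required there. The vector
$$\mathbf m^*=\mathbf m-p^2\mathbf m(E)+\mathbf m(F^-)$$
lies in $\Lambda$, and $m_i^*\ge m_i-O(p^2\ell_i)$.

Fix $j\in I$. There is $\mathbf y\equiv-\mathbf m^*\pmod{p^2\Lambda}$ with $0\le y_i<p^2a_i$ for $i\ne j$ and $0\le y_j<p^2Ma_j$. Then
$$\mathbf x=\big(\mathbf m^*-(p^2-1)\mathbf y\big)/p^2$$
lies in $\Lambda$. It is nonnegative for large $C$, because $m_i\ge C\varepsilon^{-4}\ell_i$.

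Write $\mathbf x$ and $\mathbf y$ as sums of basic types. Apply Theorem 4 to the pair $(E,F^-)$, to a pair $(E',\varnothing)$ for each basic design $E'$ used for $\mathbf x$, and to a pair $(E',E')$ for each one used for $\mathbf y$. The resulting design has type $\mathbf m$ and is $\varepsilon$-orthogonal. After a permutation of runs, its weighted distance matrix is $h(dJ_0+\Gamma)$ for an integer $d$. Since $\bar d/h=d+\rho/(n-1)$ and $0\le\rho<n-1$, its distances are as stated. ∎

**Proof of Corollary 1.** For (a), apply Theorem 3 with unit weights and $I=\{j\}$, so that $h=1$. For (b), use natural weights, so that $h=\gcd(q_1,\dots,q_l)$ divides $n$. In both cases (3) holds, because all $q_i-1$ are even when $n$ is odd. Lemma 1 gives optimality.

For (c), use natural weights. Equality in (2) makes $vn$ an integer. Since $v(n-1)$ is an integer, so is $v$.

Conversely, let $v$ be an integer. Choose $j$ with $m_j\ge Cn/l$, taking $j\ge2$ in the exceptional case, and put $I=\{j\}$. Then $h=\kappa_jq_j$ divides $\bar d=vn$. This implies (3), and Theorem 3 gives a $w$-equidistant design. The nonexistence statement is Theorem 1 with $I=\{1\}$ and $h_I=4$. ∎

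**Proof of Theorem 4.** Consider one pair $(E,F)=(E_j,F_j)$, and let $d=O_{C_1}(n)$ be the weighted distance of $E$. By (1), each $f\in E$ satisfies
$$\sum_{f'\in E}\frac{w_{f'}}{q_{f'}}\chi^2(f,f')=d(q_f-1).$$
Hence only $O_{C_1}(\varepsilon^{-2})$ columns $f'$ have $\chi^2(f,f')>\varepsilon^2n$. Greedy colouring divides each of $F$ and $E\setminus F$ into $O_{C_1}(\varepsilon^{-2})$ classes that are $\varepsilon$-orthogonal. For large $C_2$ there are at most $p(p-1)/2$ classes of each kind.

Assign to each class a set of $p^2$ polynomials over $\mathrm{GF}(p)$, indexed by $\alpha,\beta\in\mathrm{GF}(p)$.

- A class in $F$ receives $\{\varphi(z)(\alpha z+\beta)\}$, where $\varphi$ is a monic irreducible quadratic that is different for each class.
- A class in $E\setminus F$ receives $\{z^4+\gamma z^3+\gamma'z^2+\alpha z+\beta\}$, where $(\gamma,\gamma')$ is different for each class.

These sets are disjoint apart from the zero polynomial, which belongs exactly to those of the first kind. In each set, $(u(z),u(z'))$ takes every value once when $z\ne z'$. Two distinct polynomials agree at no more than four points.

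Partition $[n]$ into parts $X_z$, $z\in\mathrm{GF}(p)$, of size at most $n/p+1$. Choose independent uniform permutations $\sigma$ of $[n]$ and $\pi_{z,a}$ of $X_z$, for all $z,a\in\mathrm{GF}(p)$. Let $\pi_u$ act on $X_z$ as $\pi_{z,u(z)}$. Form the columns $f\circ\sigma\circ\pi_u$, where $f\in E$ and $u$ runs over the set assigned to the class of $f$.

Two distinct runs lie in at most two parts. So the total contribution of $f$ to their distance does not depend on which set of polynomials it received. If all classes had received the same set, we would have $p^2$ copies of $E$ with permuted runs. The weighted distance matrix is therefore $p^2\Delta(E)$. Now delete the columns with $u=0$, which form a copy $F^*$ of $F$ with permuted runs. Doing all this independently for each $j$ and juxtaposing gives the required type and distances.

It remains to check $\varepsilon$-orthogonality. Two columns with the same $j$ and the same $u\ne0$ come from one class, so they satisfy the bound. For any other pair, with level sizes $q,q'$, let $N$ count the occurrences of a given level combination. If the indices $j$ differ, then $\mathbb EN=n/(qq')$.

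Suppose instead that the indices agree and $u\ne u'$. The expected number of runs $x$ with $\pi_u(x)=\pi_{u'}(x)$ is at most $4(n/p+1)+p$. Given the permutations $\pi_{z,a}$, for every other run $(\sigma\pi_u(x),\sigma\pi_{u'}(x))$ is a uniform ordered pair of distinct runs. It gives the level combination with probability within $1/(n-1)$ of $1/(qq')$. With $\eta=\varepsilon/L^2$ we get
$$\Big|\mathbb EN-\frac n{qq'}\Big|\le\frac{4n}p+p+6\le\frac{\eta n}2,$$
provided $C_2\ge16L^2$ and $C_3$ is large. Here we used $\varepsilon^2n\ge C_3\log m\ge C_3$.

We now apply the bounded differences inequality for permutations [Maurey (1979); McDiarmid (1989)]. It concerns a function of independent uniform permutations on $K$ points in all. If one transposition changes the function by at most $c$, then the function deviates from its mean by at least $t$ with probability at most $2\exp(-t^2/(2Kc^2))$.

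For equal indices $j$ we have $K\le3n$ and $c=4$. For different indices the same bounds hold after conditioning on the $\pi_{z,a}$, which does not change the mean. Therefore
$$\Pr\Big(\Big|N-\frac n{qq'}\Big|>\eta n\Big)\le2\exp(-\eta^2n/384).$$
There are at most $m^2L^2/2$ such events, so for large $C_3$ some outcome avoids them all. In that outcome each of these pairs has $\chi^2\le(qq')^2\eta^2n\le\varepsilon^2n$. ∎
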